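# Testing the number of directions in functional sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional sliced inverse regression (SIR) rests on a linearity condition, and sliced average variance estimation (SAVE) adds a constant variance condition. We determine when the hypothesis of at most $k\ge1$ directions can be rejected if only these conditions and a fourth moment bound are assumed. The answer is given by a latent dimension. It equals the rank of SIR under linearity alone, and it can exceed the rank of SAVE by any amount under both conditions. We construct a test that keeps its level at every sample size and is consistent whenever the latent dimension exceeds $k$. At every other distribution strictly within the moment bound whose predictor is infinite-dimensional given the response, no test has power above its level. We then bound the norms of the standardized directions in the hypothesis by $R$, which makes further alternatives detectable. For those that are index models with a Gaussian predictor and eigenvalues of order $j^{-a}$, the necessary and sufficient sample size is of order $R^{4/(2a+1)}$.

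*AMS subject classification:* 62H15, 62G10

*Keywords:* Functional data; Sliced average variance estimation; Sliced inverse regression; Structural dimension; Testability

## 1. Introduction

When the predictor is a curve, fully nonparametric regression converges very slowly, while linear regression may be badly misspecified. Sufficient dimension reduction lies between the two. It postulates

$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$

where $X\in L_2[0,1]$, the error $\epsilon$ is independent of $X$, and $g$ is arbitrary. The standard methods are SIR [12] and SAVE [5]. Ferré and Yao [7] adapted the former to functional predictors, and Lian and Li [15] the latter. Convergence rates for functional SIR were obtained later in [14,2]. These results take $K$ as known and assume that the method finds every direction.

In practice $K$ has to be chosen, usually by testing $K\le k$ for increasing $k$. Asymptotic tests for vector predictors can be found in [12,20,18]. For functional predictors, Li and Hsing [13] developed asymptotic tests based on SIR, assuming a Gaussian or elliptical process, and left SAVE for future work. Lian and Li [15] used a permutation test, found that with SAVE it often selects too few directions, and singled out better tests as the main problem they left open.

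Behind this problem is a more basic one. The rank of the SIR or SAVE operator is only a lower bound for $K$. How many directions can the data establish, by any method, under the assumptions that justify SIR and SAVE? Model (1) is a statement of conditional independence. Shah and Peters [19] showed that conditional independence given a continuous variable cannot be tested, and Lundborg et al. [16] showed that this persists for Gaussian data if the conditioning variable is functional. In those problems no alternative is detectable. Here some are, and the task is to find exactly which.

We make three contributions. First, we introduce a latent dimension and give a test that is consistent whenever this dimension exceeds $k$. Given a fourth moment bound, its level is valid at every sample size and after series expansion in any fixed or estimated basis. Second, we prove that no valid test can detect anything more, provided the predictor is infinite-dimensional given the response and lies strictly within the moment bound. The rank of SIR is therefore the exact limit under linearity, whereas the rank of SAVE is not the limit under the conditions of SAVE. Third, we study what is gained by bounding the norms of the standardized directions by $R$. For index models with Gaussian predictors and eigenvalues of order $j^{-a}$, the additional directions are detected if $R^2=o(n^{a+1/2})$, and cannot be detected if $R^2/n^{a+1/2}\to\infty$. All proofs are in the Appendix.

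## 2. SIR, SAVE and latent indices

Let $Y$ be real and let $X$ take values in $\mathcal H=L_2[0,1]$, with $E\|X\|^4<\infty$. We observe $n$ independent copies of $(X,Y)$. Write $\mu$ and $\Gamma$ for the mean and covariance operator of $X$, and $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_j$ for the eigenvalues and eigenfunctions of $\Gamma$. Put $(x\otimes y)z=\langle x,z\rangle y$ and $\|b\|_\Gamma^2=\langle\Gamma b,b\rangle$. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{HS}$ and $\|\cdot\|_{\rm tr}$.

For a finite-dimensional subspace $S$, let $X_S$ be the orthogonal projection of $X$ onto $S$. We call $S$ a dimension reduction subspace (drs) if $Y$ and $X$ are independent given $X_S$. This is equivalent to (1) for a basis of $S$. The two classical conditions are

- (L) $E[X|X_S]$ is an affine function of $X_S$;
- (V) $\mathrm{Var}(X|X_S)$ is nonrandom.

The *conditions of order $m$* are (L) for $m=1$, and both (L) and (V) for $m=2$. The null hypothesis $\mathcal N_m(k,M)$ consists of all laws with $E\|X\|^4\le M$ that have a drs of dimension at most $k$ satisfying the conditions of order $m$. A tail bound is the usual safeguard when a hypothesis concerns expectations [1]. A test $\psi$ has level $\alpha\in(0,1)$ if $E_Q\psi\le\alpha$ for every null law $Q$.

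The numbers of directions found by SIR and SAVE in the population are

$$r_1=\operatorname{rank}\mathrm{Var}(E[X|Y]),\qquad r_2=\operatorname{rank}E[(\Gamma-\mathrm{Var}(X|Y))^2].$$

**Definition 1.** A random vector $\zeta\in\mathbb R^k$, defined jointly with $(X,Y)$ on a possibly larger probability space, is a *latent index of order $m$* if

$$E[X|Y,\zeta]=c+A\zeta$$

for some $c\in\mathcal H$ and linear $A:\mathbb R^k\to\mathcal H$ and, when $m=2$, $\mathrm{Var}(X|Y,\zeta)$ is a nonrandom operator $\Sigma$. The *latent dimension* $\ell_m$ is the smallest such $k$. A subspace $S$ is *$m$-stable* if the coordinates of $X_S$ form a latent index of order $m$. The smallest dimension of an $m$-stable subspace is $d_m$. A minimum over the empty set is $\infty$.

In the language of slicing, $\ell_2$ is the smallest rank of SIR that can be reached by subdividing the slices until they all have the same covariance. The resulting moment structure is that of principal fitted components [4], with an unobserved refinement of the response.

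**Proposition 1.** (a) *We have $\ell_m\le d_m$, and every drs satisfying the conditions of order $m$ is $m$-stable.*

(b) *We have $r_1=\ell_1\le r_2\le\ell_2$. If $r_m=0$, then $d_m=0$.*

(c) *Let $S$ be $m$-stable, and let $F$ be a bounded function of $(Y,X_S)$ with mean zero. Let $x=1$ or, when $m=2$, $x=\langle e,X\rangle$ with $e\in\mathcal H$. Then $\mathrm{Cov}(Fx,X)\in\Gamma S$.*

Section 5 shows that both $\ell_2-r_2$ and $d_m-\ell_m$ can be arbitrarily large.

## 3. The number of directions that can be tested

Our statistic measures how well the sample can be supplied with a latent index. Given $\zeta_1,\ldots,\zeta_n\in\mathbb R^k$, $c\in\mathcal H$, a linear map $A:\mathbb R^k\to\mathcal H$ with $\|A\|\le1$, and a Hilbert–Schmidt operator $\Sigma$, put

$$W_i=X_i-c-A\zeta_i,\qquad E_i=W_i\otimes W_i-\Sigma,\qquad \kappa_{ij}=e^{-\{(Y_i-Y_j)^2+|\zeta_i-\zeta_j|^2\}/2}.$$

Let $T_n$ be the infimum, over all these choices, of

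$$\frac1n\sum_{i,j}\kappa_{ij}\big\{\langle W_i,W_j\rangle+(m-1)\langle E_i,E_j\rangle_{HS}\big\}+\frac1n\sum_i|\zeta_i|^4+\|c\|^4+\|\Sigma\|_{HS}^2.\tag{2}$$

The first term is a kernel measure of dependence in the manner of Gretton et al. [8].

To allow series expansion, we may replace each $X_i$ by $\Pi_nX_i$, where $\Pi_n$ is an orthogonal projection. It may depend on the whole sample, including the responses. The choice $\Pi_n=I$ is allowed.

**Theorem 1.** (a) *If $\ell_m\le k$ and $E\|X\|^4\le M$, then $ET_n\le\sqrt M+33M$ for every $n$ and every $\Pi_n$. In particular, rejecting when*

$$T_n>(\sqrt M+33M)/\alpha\tag{3}$$

*gives a test of level $\alpha$ for $\mathcal N_m(k,M)$.*

(b) *If $\ell_m>k$, and almost surely $\Pi_nb\to b$ for all $b\in\mathcal H$, then $T_n\to\infty$ almost surely.*

**Remark 1.** No condition links the number of basis functions to $n$ or to the eigenvalues. The reason is that a latent index for $X$ remains one for any fixed projection of $X$, although the projection need not satisfy model (1) with the same $K$.

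**Remark 2.** For $m=1$ an eigenvalue test suffices. Let $\Phi$ be the feature map of the Gaussian kernel and $\widehat F=n^{-1}\sum_i\Phi(Y_i)\otimes(X_i-\bar X)$. Its limit $F=E[\Phi(Y)\otimes(X-\mu)]$ has rank $r_1$, and $E\|\widehat F-F\|_{HS}^2\le4\operatorname{tr}(\Gamma)/n$. Thus one may reject when the sum of all but the $k$ largest squared singular values of $\widehat F$ exceeds $4\sqrt M/(n\alpha)$.

For the converse, the predictor must be infinite-dimensional in the following sense.

- (A) For almost every $y$, the law of $X$ given $Y=y$ puts no mass on any finite-dimensional subspace.

For categorical $Y$, this holds whenever the marginal law of $X$ has the same property. For general $Y$, it holds under (1) whenever $X$ is Gaussian and $\Gamma$ has infinite rank.

**Theorem 2.** *Let $k\ge1$. Suppose that $P$ satisfies* (A), *$E_P\|X\|^4<M$ and $\ell_m(P)\le k$. Then for every $n$ and every test $\psi$,*

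$$E_P\psi\le\sup_{Q\in\mathcal N_m(k,M)}E_Q\psi.$$

The two theorems give a complete dichotomy for laws satisfying (A) and $E\|X\|^4<M$. If some test of level $\alpha$ has power above $\alpha$ at $P$ for even one sample size, then the power of (3), with $\Pi_n$ as in Theorem 1(b), tends to one at $P$.

**Remark 3.** For $m=1$, Theorem 2 applies whenever $r_1\le k$. If $Y$ has $H\ge2$ categories, then $r_1\le H-1$, so $K\le H-1$ cannot be refuted at any of these laws. For a binary response, the functional single-index model with (L) is untestable in this sense.

## 4. Directions of bounded norm

The null laws used to prove Theorem 2 may involve directions along which $X$ varies very little. To limit this, let $\mathcal N_m(k,M,R)$, $R\ge1$, be the part of $\mathcal N_m(k,M)$ for which the drs $S$ can be chosen so that also

$$\|\beta\|\le R\|\beta\|_\Gamma\quad\text{for all }\beta\in S.\tag{4}$$

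Let $\mathcal G_a$, $a>1$, be the class of laws for which (1) holds with some finite $K$ and $X$ is Gaussian with $\lambda_j\asymp j^{-a}$. Only the alternatives are taken from $\mathcal G_a$. The null hypothesis assumes neither Gaussianity nor any rate of decay.

**Theorem 3.** *Let $k\ge1$ and $R_n\ge1$.*

(a) *There are tests $\psi_n$, depending only on $m,k,M,\alpha$ and $R_n$, that have level $\alpha$ for $\mathcal N_m(k,M,R_n)$ at every $n$ and have the following property. If $P\in\mathcal G_a$, $d_m(P)>k$ and $R_n^2=o(n^{a+1/2})$, then $E_P\psi_n\to1$.*

(b) *If $P\in\mathcal G_a$, $E_P\|X\|^4<M$, $1\le\ell_m(P)\le k$ and $R_n^2/n^{a+1/2}\to\infty$, then every sequence of tests of level $\alpha$ for $\mathcal N_m(k,M,R_n)$ satisfies $\limsup E_P\psi_n\le\alpha$.*

**Remark 4.** Let $P\in\mathcal G_a$ with $E_P\|X\|^4<M$ and $r_m\ge1$. If $k<\ell_m$, Theorem 1 applies and $R$ is irrelevant. If $k\ge d_m$, Lemma 1 in the Appendix shows that there is no power at any $n$ once $R$ exceeds a constant. In the remaining range $\ell_m\le k<d_m$, both parts of Theorem 3 apply, and the sample size needed is

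$$n\asymp R^{4/(2a+1)}.$$

This is of smaller order than $R^{2/a}$, the order of the number of eigenfunctions of $P$ that satisfy the inequality in (4). For Brownian motion the transition is at $R\asymp n^{5/4}$.

**Remark 5.** Part (b) does not depend on rough links. Suppose $Y$ has finitely many categories with distinct class means and, if $m=2$, equal class covariances. Then the laws $P_O$ in the proof already belong to the null hypothesis, and $Y$ is one fixed smooth function of their centered indices.

We now construct the tests in (a). They regress functions of the response and of the indices found so far on $X$. Such augmentation of the response is used in [22,6] to study computationally efficient learning under a known Gaussian design. Our difficulty is that a direction of norm $R_n$ need not be estimable under the null hypothesis. We therefore check separately that each regression residual is nearly uncorrelated with *every* direction allowed by (4).

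Fix a function $\rho=\rho(X,Y)$. From $4n$ observations form $2n$ independent differences $(\tilde X_i,\tilde\rho_i)=(X-X',\rho-\rho')/\sqrt2$. From the first $n$, compute $\tilde\Gamma=n^{-1}\sum_i\tilde X_i\otimes\tilde X_i$, its $n$th eigenvalue $\hat\lambda$, and $\Lambda=\tilde\Gamma+\hat\lambda I$. For the other $n$, put $\xi_i=\tilde\rho_i\Lambda^{-1/2}\tilde X_i$ and

$$U_p=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^p,\qquad \Delta(\rho)=(1+\hat\lambda R^2)\Big(|U_1|+\frac{\sqrt{U_2+n}}n\Big).$$

Set $\Delta(\rho)=\infty$ if $\hat\lambda=0$ or $\max_i\|\xi_i\|^2>n^{5/4}$. Statistics like $U_1$ are familiar from high-dimensional testing [3,9].

**Proposition 2.** *Suppose $|\rho|\le L(1+\|X\|)$.*

(a) *Given $L,M,\eta,\alpha$, there are $t>0$ and $n_0$, independent of $R$, such that the following holds for $n\ge n_0$. If $E\|X\|^4\le M$ and $|\mathrm{Cov}(\rho,\langle\theta,X\rangle)|\ge\eta>0$ for some $\theta$ with $\|\theta\|_\Gamma\le1$ and $\|\theta\|\le R$, then $\Pr(\Delta(\rho)\le t)\le\alpha$.*

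(b) *Let $X$ be a fixed Gaussian process with $\lambda_j\asymp j^{-a}$, $a>1$, and let $R^2=o(n^{a+1/2})$. Then $\Delta(\rho)\to0$ in probability, uniformly over $\rho$ such that $\mathrm{Cov}(\rho,X)=\Gamma w$ with $\|w\|_\Gamma^2\le Ln^{-1/2}$.*

A *scheme* consists of a positive integer $L$ and pairs $(f_l,x_l)$, $l=1,\ldots,k+1$. Here $f_l$ is the sine or cosine of a linear form on $\mathbb R^l$ with rational coefficients. The multiplier $x_l$ is $1$ or, when $m=2$, $\langle e,X\rangle$ for an element $e$ of a fixed orthonormal basis. There are countably many schemes.

Split the sample into $6k+7$ equal blocks, discarding any remainder, and write $n$ for the block size. For $l=1,\ldots,k+1$ do the following, always with unused blocks.

1. Put $F_l=f_l(Y,\langle\hat b_1,X\rangle,\ldots,\langle\hat b_{l-1},X\rangle)$, compute its mean $c_l$ on one block, and put $h_l=(F_l-c_l)x_l$.
2. On one block compute $\hat b_l=(\widehat\Gamma+n^{-1/2}I)^{-1}\widehat{\mathrm{Cov}}(h_l,X)$, using sample covariances.
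3. On four blocks compute $\Delta(\rho_l)$, where $\rho_l=h_l-\langle\hat b_l,X\rangle$.

The scheme rejects if $\|\hat b_l\|\le L$ and $\Delta(\rho_l)\le t$ for all $l$, and the sample covariance matrix of the $k+1$ variables $\langle\hat b_l,X\rangle$ on the last block has smallest eigenvalue at least $2/L$. We show that $t$ can be chosen so that the $j$th scheme has level $\alpha2^{-j}$ for $n\ge n_j$, with $t$ and $n_j$ independent of $R$. The test $\psi_n$ rejects if some scheme $j\le n$ with $n_j\le n$ rejects.

## 5. Examples

Let $X$ be Brownian motion, and choose $\beta_1,\ldots,\beta_K$, $K\ge2$, so that the $Z_j=\langle\beta_j,X\rangle$ are independent standard normal. Put $q(z)=(\cos z-e^{-1/2})/2$, which is even and satisfies $Eq(Z_1)=0$. Both examples satisfy (1), (L), (V) and (A).

**Example 1.** Let $Y\in\{-1,1\}$ with

$$E[Y|X]=\frac1K\Big\{\sin Z_1+\sum_{j=2}^Kq(Z_{j-1})\sin Z_j\Big\}.$$

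This function is odd in $X$, so $E[X\otimes X|Y]=\Gamma$. Also $E[X|Y]=cY\Gamma\beta_1$ with $c\ne0$. Thus $\zeta=Y$ is a latent index of order 2, and $\ell_1=\ell_2=1$.

If $S$ is 1-stable, Proposition 1(c) with $F=Y$ gives $\beta_1\in S$. If $\beta_1,\ldots,\beta_{j-1}\in S$, take $F=Yq(Z_{j-1})$. It is correlated with $Z_j$ but with no $Z_i$, $i>j$, so $\beta_j\in S$. Hence $d_1=d_2=K$. Although the model has $K$ directions and a smooth link, the single-index hypothesis cannot be refuted without a restriction such as (4). With it, the required sample size is of order $R^{4/5}$.

**Example 2.** With probability $1/2$, independently of $X$, let $Y=\arctan Z_1$. Otherwise draw $J$ uniformly from $\{2,\ldots,K\}$ and let $Y=\pm J$, where the sign has conditional mean $q(Z_1)\sin Z_J$. Each function $q(Z_1)\sin Z_j$ is orthogonal to all polynomials of degree at most two in $X$. Hence $r_1=r_2=1$.

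Let $\zeta$ be a latent index of order 2. Then $\mathrm{Var}(Z_1|Y,\zeta)$ is constant and vanishes on $\{|Y|<2\}$, so $Z_1$ is a function of $(Y,\zeta)$. If $\zeta$ had dimension less than $K$, some nonzero combination $\sum t_jZ_j$ would be uncorrelated with all functions of $(Y,\zeta)$. The functions $Z_1$ and $\operatorname{sign}(Y)1\{|Y|=j\}q(Z_1)$ show that every $t_j$ is zero. Hence $\ell_2=K$. SAVE finds one direction, while (3) with $m=2$ establishes all $K$ under the same conditions.

## 6. Conclusion and discussion

Under the assumptions of Theorems 1 and 2, the number of directions that functional data can establish is the latent dimension. Theorem 3 gives, for Gaussian alternatives with polynomial eigenvalue decay, the exact order of the bound on the directions that is needed to go further.

The negative results concern tests that are valid under (L), or under (L) and (V). They do not apply to narrower hypotheses such as those of [13], which assert that $X$ is Gaussian or elliptical. Our critical values are conservative and require $M$. For $m=2$, the statistic $T_n$ is the global infimum of a nonconvex function, and we do not have an efficient algorithm for it. Sharper calibration and a numerical study remain to be done.

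## Appendix. Proofs

We write $C$ for a positive constant that may change from line to line. The lower bounds use Kraft's principle [11] of approximating the law of the sample by a mixture of null laws.

**Proof of Proposition 1.** Part (a) holds because, for a drs, the laws of $X$ given $(Y,X_S)$ and given $X_S$ agree.

For (b), any latent index gives $E[X|Y]=c+AE[\zeta|Y]$, so $r_1\le\ell_1$. If $r_1<\infty$, the coordinates of $E[X|Y]-\mu$ form a latent index of order 1, so equality holds. The identity $E[\Gamma-\mathrm{Var}(X|Y)]=\mathrm{Var}(E[X|Y])$ gives $r_1\le r_2$. For a latent index of order 2,

$$\Gamma-\mathrm{Var}(X|Y)=A\{\mathrm{Var}(\zeta)-\mathrm{Var}(\zeta|Y)\}A^*,$$

so $r_2\le\ell_2$. If $r_m=0$, the subspace $\{0\}$ is $m$-stable.

For (c), let $\theta\perp\Gamma S$ and $W=\langle\theta,X-\mu\rangle$. Then $E[W|Y,X_S]$ is an affine function of $X_S$ that has mean zero and is uncorrelated with $X_S$. It therefore vanishes. When $m=2$, it follows that $E[W\langle e,X\rangle|Y,X_S]=\langle\Sigma\theta,e\rangle$ is constant. In either case $E[FxW]=0$. □

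We will use a normalization. Any latent index can be replaced by the coordinates of $E[X|Y,\zeta]-\mu$ in an orthonormal basis of the range of its covariance. The residual is unchanged, so the tower property shows that this is again a latent index, of no larger dimension. We may thus assume that $c=\mu$, $E\zeta=0$, $A$ is an isometry and $\mathrm{Var}(\zeta)$ is nonsingular. When the last property is not needed, we append zero coordinates and extend $A$ to an isometry on $\mathbb R^k$.

**Proof of Theorem 1.** Let $\Phi$ be the feature map of the Gaussian kernel $\kappa$ on $\mathbb R^{k+1}$, and let $w_i=(W_i,(m-1)E_i)$. The first term of (2) equals

$$n\Big\|\frac1n\sum_i\Phi(Y_i,\zeta_i)\otimes w_i\Big\|_{HS}^2.\tag{5}$$

(a) Replacing $(X_i,c,A,\Sigma)$ by $(\Pi_nX_i,\Pi_nc,\Pi_nA,\Pi_n\Sigma\Pi_n)$ increases neither (5) nor the other terms of (2). So it suffices to take $\Pi_n=I$.

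Generate normalized latent indices $\zeta_i$ together with the sample, and evaluate (2) at the true $\mu,A,\Sigma$, with $\Sigma=0$ if $m=1$. The terms with $i\ne j$ have mean zero, because $E[w_i|Y_i,\zeta_i]=0$. For $m=2$ we have $E\|E_1\|_{HS}^2=E\|W_1\|^4-\|\Sigma\|_{HS}^2$. Hence

$$ET_n\le E\|W_1\|^2+E\|W_1\|^4+E|\zeta_1|^4+\|\mu\|^4\le\sqrt M+16M+16M+M.$$

Proposition 1(a) and Markov's inequality give the level.

(b) Fix an outcome for which the empirical laws of $(X_i,Y_i)$ converge weakly to $P$, the averages of $\|X_i\|^4$ are bounded, and $\Pi_n\to I$ strongly. Almost every outcome is of this kind.

Suppose $T_n$ is bounded along a subsequence, and choose arguments for which (2) is at most $T_n+1$. The empirical laws of $(X_i,Y_i,\zeta_i)$ are tight, with bounded fourth moments of $X$ and $\zeta$. Along a further subsequence they converge weakly to the law of some $(X,Y,\zeta)$ with $(X,Y)\sim P$. We may also assume that $c_n$, the columns of $A_n$, and $\Sigma_n$ converge weakly, with limits $c,A,\Sigma$. Put $W=X-c-A\zeta$.

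For $u\in\mathbb R^{k+1}$ and $b\in\mathcal H$, (5) gives

$$\frac1n\sum_i\kappa(u,(Y_i,\zeta_i))\big\{\langle\Pi_nb,X_i\rangle-\langle b,c_n\rangle-(A_n^*b)^T\zeta_i\big\}\to0.$$

The coefficients inside the braces converge in norm. The fourth moment bounds give uniform integrability of functions of at most quadratic growth in $(X,\zeta)$. Therefore $E[\kappa(u,(Y,\zeta))\langle b,W\rangle]=0$. When $m=2$, the same argument gives

$$E\big[\kappa(u,(Y,\zeta))\{\langle b,W\rangle\langle b',W\rangle-\langle\Sigma b,b'\rangle\}\big]=0$$

for all $u,b,b'$. A finite signed measure whose convolution with a Gaussian density vanishes is zero. Thus $E[W|Y,\zeta]=0$ and, when $m=2$, $E[W\otimes W|Y,\zeta]=\Sigma$. This contradicts $\ell_m>k$. □

**Proof of Theorem 2.** Fix $n$ and a normalized latent index $\zeta\in\mathbb R^k$. We construct a random null law under which a slight perturbation of $\zeta$ is a linear function of the predictor. The construction uses integers $N,L$ and numbers $h,\varepsilon\in(0,1)$.

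*Step 1: groups of curves.* Partition $\mathbb R^k$ into cubes of side $h$. Using independent randomness, draw $\zeta'$ uniformly from the cube containing $\zeta$. Put $W'=X-\mu-A\zeta'$. Then

$$\|E[W'|Y,\zeta']\|\le\sqrt k\,h,\qquad \|E[W'\otimes W'|Y,\zeta']-\Sigma\|_{\rm tr}\le kh^2,\tag{6}$$

the second bound applying when $m=2$. There are countably many cubes, so the law of $X$ given $(Y,\zeta')$ is almost surely absolutely continuous with respect to its law given $Y$. By (A), it puts no mass on finite-dimensional subspaces.

Draw $N$ independent copies $(Y_j,\zeta_j')$ of $(Y,\zeta')$. Given these, draw $X_{ji}$, $i\le L$, independently from the law of $X$ given $(Y,\zeta')=(Y_j,\zeta_j')$. Put $W_{ji}=X_{ji}-\mu-A\zeta_j'$, and let $\mathcal W$ be the span of all $W_{ji}$.

Almost surely the $\zeta_j'$ are distinct, and the $X_{ji}$ are linearly independent modulo the span of $\mu$ and the range of $A$. Consequently $\mathcal W$ meets the range of $A$ only at zero. There is thus a bounded linear map $B:\mathcal H\to\mathbb R^k$ with $BA=I$ and $B\mathcal W=\{0\}$.

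*Step 2: exact moments.* Put

$$g_j=-\frac{1-\varepsilon}{\varepsilon L}\sum_iW_{ji},\qquad D_j=\frac{1-\varepsilon}L\sum_iW_{ji}\otimes W_{ji}+\varepsilon g_j\otimes g_j.$$

Let $C_j=0$ if $m=1$. If $m=2$, let

$$C_j=\varepsilon^{-1}\Big(D_1-D_j+\sum_{l=1}^N|D_l-D_1|\Big),$$

where $|D|=(D^2)^{1/2}$. Each $C_j$ is nonnegative and has range in $\mathcal W$. The law

$$\nu_j=\frac{1-\varepsilon}L\sum_i\delta_{W_{ji}}+\varepsilon N(g_j,C_j)$$

is supported on $\mathcal W$ and has mean zero. When $m=2$, its covariance $D_j+\varepsilon C_j$ does not depend on $j$.

Define $Q$ by drawing $J$ uniformly from $\{1,\ldots,N\}$ and setting $Y=Y_J$ and $X=\mu+A\zeta_J'+W$, with $W\sim\nu_J$. Under $Q$, the vector $BX=B\mu+\zeta_J'$ determines $J$, and hence $Y$. So the range of $B^*$ is a drs of dimension $k$. Moreover $E_Q[X|BX]=\mu+AB(X-\mu)$, and (V) holds when $m=2$.

*Step 3: the moment bound.* We have

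$$E_Q\|X\|^4\le\frac1{NL}\sum_{j,i}\|X_{ji}\|^4+\frac{C\varepsilon}N\sum_j\big\{\|\mu+A\zeta_j'\|^4+\|g_j\|^4+(\operatorname{tr}C_j)^2\big\}.$$

For each $i$, the $X_{ji}$, $j\le N$, are independent copies of $X$. Hence the first term tends to $E_P\|X\|^4$ in mean as $N\to\infty$, uniformly in $L$ and $h$. The expectation of $\|\mu+A\zeta_j'\|^4$ is bounded uniformly in $h$.

For fixed $N$ and $\varepsilon$, apply (6) and the law of large numbers in $\mathcal H$ and in the separable space of trace class operators. They show that $\max_j(\|g_j\|+\operatorname{tr}C_j)\to0$ in probability as first $L\to\infty$ and then $h\to0$.

Given $\gamma>0$, we can therefore choose $N,\varepsilon$, then $h$, then $L$, so that $n\varepsilon+n^2/N\le\gamma$ and $Q\in\mathcal N_m(k,M)$ with probability at least $1-\gamma$.

*Step 4: the sample.* Draw $n$ observations from the random law $Q$. With probability at least $1-\gamma$, they come from distinct groups and none comes from a Gaussian component. This event depends only on sampling labels, which are independent of the construction of $Q$. Conditionally on it, the observations are independent with law $P$. Hence

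$$E_P\psi\le E[E_Q\psi]+\gamma\le\sup_{Q'\in\mathcal N_m(k,M)}E_{Q'}\psi+2\gamma.$$

Since $\gamma$ is arbitrary, the theorem follows. □

**Proof of Proposition 2.** Condition on $\Lambda$. For independent copies of a vector $\xi$, write $v=E\xi$, $\Xi=E[\xi\otimes\xi]$ and $s=\|\Xi\|_{HS}$. The variance formula for U-statistics gives

$$EU_1=\|v\|^2,\qquad EU_2=s^2,\qquad \mathrm{Var}(U_1)\le\frac{4s\|v\|^2}n+\frac{4s^2}{n^2}.\tag{7}$$

If $\|\xi\|^2\le n^{5/4}$, it also gives

$$\mathrm{Var}(U_2)\le\frac4nE\langle\Xi\xi,\xi\rangle^2+\frac4{n^2}E\langle\xi_1,\xi_2\rangle^4\le4n^{1/4}s^3+4n^{1/2}s^2.\tag{8}$$

(a) Since $E\langle\tilde\Gamma\theta,\theta\rangle\le1$, with probability at least $1-\alpha/2$ we have

$$\|\Lambda^{1/2}\theta\|^2\le(2/\alpha)(1+\hat\lambda R^2).$$

Condition on a first half of the differences for which this holds and $\hat\lambda>0$. Let $\mathcal E=\{\|\xi\|^2\le n^{5/4}\}$. If $\Pr(\mathcal E^c)>n^{-1/2}$, then $\Delta=\infty$ with probability at least $1-e^{-\sqrt n}$.

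Otherwise replace $\xi$ by $\xi1_{\mathcal E}$, which does not change $U_1,U_2$ when $\Delta<\infty$. By Hölder's inequality,

$$\langle\Lambda^{1/2}\theta,v\rangle=E[\tilde\rho\langle\theta,\tilde X\rangle1_{\mathcal E}]$$

differs from $\mathrm{Cov}(\rho,\langle\theta,X\rangle)$ by at most $(E\tilde\rho^4)^{1/4}n^{-1/8}$. This is at most $\eta/2$ for large $n$, so

$$(1+\hat\lambda R^2)\|v\|^2\ge\alpha\eta^2/8.$$

If $s^2>n$, then (8) and Chebyshev's inequality give $\Pr(U_2<s^2/2)\le32n^{-1/4}$. If $\|v\|^2\ge C_0s/n$ with $C_0\ge1$, then (7) gives $\Pr(U_1<\|v\|^2/2)\le32/C_0$. In all cases, therefore,

$$\|v\|^2\le2|U_1|+C_0\sqrt{2(U_2+n)}/n$$

outside an event of probability $32n^{-1/4}+32/C_0$. Take $C_0=128/\alpha$ and any $t<\alpha\eta^2/(16C_0)$.

(b) We use two known results. If $\Omega_D$ is an $n\times n$ standard Wishart matrix with $D$ degrees of freedom, the smallest eigenvalue of $\Omega_{4n}/n$ tends to one in probability [21]. For $n$ independent centered Gaussian vectors whose covariance has norm at most one and trace $r$, the expected operator norm error of the sample second moment is at most $C(\sqrt{r/n}+r/n)$ [10].

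The number $n\hat\lambda$ is the smallest eigenvalue of the Gram matrix of the first $n$ differences. By the Karhunen–Loève expansion, this matrix dominates $\lambda_{4n}\Omega_{4n}$. Thus $\lambda_n/\hat\lambda=O_p(1)$. Conversely, the sum of the eigenvalues of $\tilde\Gamma$ beyond the first $\lfloor n/2\rfloor$ is at least $n\hat\lambda/2$ and at most $\sum_{j>n/2}\langle\tilde\Gamma\phi_j,\phi_j\rangle$. The latter has mean $O(n\lambda_n)$, so $\hat\lambda=O_p(\lambda_n)$.

Apply the covariance bound to $(\Gamma+u\lambda_nI)^{-1/2}\tilde X$, $u\ge1$, for which $r\le Cu^{-1/a}n$. With probability at least $1-Cu^{-1/(2a)}$,

$$\tilde\Gamma+u\lambda_nI\succeq\tfrac12(\Gamma+u\lambda_nI).$$

Hence $\Gamma+\lambda_nI\preceq C\Lambda$ on an event whose probability is as close to one as we wish, for $C$ and $n$ large. Condition on a first half in this event.

The Gaussian vector $\Lambda^{-1/2}\tilde X$ has covariance $\Gamma_0=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$, with

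$$\|\Gamma_0\|\le C,\qquad \operatorname{tr}\Gamma_0\le C\sum_j\frac{\lambda_j}{\lambda_j+\lambda_n}\le Cn.$$

All moments of $\tilde\rho$ are bounded. Thus $E\|\xi\|^{10}\le Cn^5$, and $\max_i\|\xi_i\|^2\le n^{5/4}$ with probability tending to one. The Cauchy–Schwarz inequality and Gaussianity give $\Xi\preceq C\Gamma_0$, so $s^2\le Cn$. Also

$$\|v\|^2=\|\Lambda^{-1/2}\Gamma w\|^2\le\|\Gamma_0\|\,\|w\|_\Gamma^2\le Cn^{-1/2}.$$

By (7), $U_1=O_p(n^{-1/2})$ and $U_2=O_p(n)$. Therefore $\Delta=O_p\{(1+\lambda_nR^2)n^{-1/2}\}=o_p(1)$. □

**Proof of Theorem 3(a).** Expectations of fitted functions are taken over a new observation, with the fitted coefficients held fixed.

*Level.* Fix a scheme, a level $\alpha'$, and a null law with drs $S$. Constants depend on the scheme and $M$, but not on $R$ or the law. Let $\eta\in(0,1)$. Apply Chebyshev's inequality, and apply Proposition 2(a) conditionally on the earlier blocks. We obtain $t>0$ and $n_0$ such that, for $n\ge n_0$ and outside an event of probability $\alpha'$, rejection implies the following:

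- (i) $\|\hat b_l\|\le L$ and $|c_l-EF_l|\le\eta$ for all $l$;
- (ii) $|\mathrm{Cov}(\rho_l,\langle\theta,X\rangle)|\le\eta$ for all $l$ and all $\theta$ with $\|\theta\|_\Gamma\le1$, $\|\theta\|\le R$;
- (iii) the matrix $(\langle\Gamma\hat b_i,\hat b_j\rangle)$ has smallest eigenvalue at least $1/L$.

It suffices to show that these are incompatible when $\eta$ is small.

Write $\hat b_l=\beta_l+\theta_l$ with $\beta_l\in S$ and $\theta_l\perp\Gamma S$, and put $e_l=\|\theta_l\|_\Gamma$. Both $e_l$ and $\|\beta_l\|_\Gamma$ are at most $\|\hat b_l\|_\Gamma\le C$. By (4), $\|\theta_l\|\le CR$.

Obtain $F_l'$ from $F_l$ by replacing each $\langle\hat b_i,X\rangle$ with $\langle\beta_i,X\rangle+\langle\theta_i,\mu\rangle$. It is a function of $(Y,X_S)$. By Proposition 1(c), $h_l'=(F_l'-EF_l')x_l$ is uncorrelated with $\langle\theta_l,X\rangle$.

The difference $(F_l-c_l)-(F_l'-EF_l')$ is bounded by 4 and has $L_2$ norm at most $C(\eta+\sum_{i<l}e_i)$. Its $L_4$ norm, and hence the $L_2$ norm of $h_l-h_l'$, is at most $C(\eta+\sum_{i<l}e_i)^{1/2}$. Using (ii) for $\theta_l/C$, we get

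$$e_l^2=\mathrm{Cov}(h_l-h_l'-\rho_l,\langle\theta_l,X\rangle)\le C\Big(\eta+\sum_{i<l}e_i\Big)^{1/2}+C\eta.$$

By induction, $\sum_le_l^2<1/L$ if $\eta$ is small enough. Since $\dim S\le k$, some unit vector $u\in\mathbb R^{k+1}$ satisfies $\sum u_l\beta_l=0$. Then $\|\sum u_l\hat b_l\|_\Gamma^2\le\sum e_l^2<1/L$, contradicting (iii). Taking $\alpha'=\alpha2^{-j}$ for the $j$th scheme proves the level.

*Choice of a scheme.* Let $P\in\mathcal G_a$ have drs $S_0$, which is 2-stable because $X$ is Gaussian. We find linearly independent $b_1,\ldots,b_{k+1}\in S_0$ and pairs $(f_l,x_l)$ such that

$$\Gamma b_l=\mathrm{Cov}(h_l^0,X),\qquad h_l^0=(F_l^0-EF_l^0)x_l,$$

where $F_l^0=f_l(Y,\langle b_1,X\rangle,\ldots,\langle b_{l-1},X\rangle)$.

Let $S'$ be the span of the $l-1\le k$ vectors already chosen. Every element of $\mathcal H$ is the sum of an element of $S'$ and a vector $\theta\perp\Gamma S'$. So $S'$ would be $m$-stable if $E[\langle\theta,X-\mu\rangle x|Y,X_{S'}]$ were constant for all such $\theta$ and all permitted multipliers $x$. As $d_m>k$, it is nonconstant for some $\theta$ and $x_l$. Uniqueness and continuity of Fourier transforms give a permitted $f_l$ with $\mathrm{Cov}(h_l^0,\langle\theta,X\rangle)\ne0$. Proposition 1(c) supplies $b_l\in S_0$, and $\langle\theta,\Gamma b_l\rangle\ne0$ shows that $b_l\notin S'$.

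*Power.* For these pairs we prove by induction that

$$\|\hat b_l\|=O_p(1),\qquad \|\hat b_l-b_l\|_\Gamma=o_p(1),\qquad \mathrm{Cov}(\rho_l,X)=\Gamma w_l,\quad\|w_l\|_\Gamma^2=O_p(n^{-1/2}).\tag{9}$$

Now let $\beta_1,\ldots,\beta_K$ be a $\Gamma$-orthonormal basis of $S_0$ and $Z_i=\langle\beta_i,X-\mu\rangle$. The Gaussian remainder $X-\mu-\sum Z_i\Gamma\beta_i$ is independent of $(Y,Z)$. Let $g=E\nabla h_l$, the gradient being taken in $X$ with $Y$ fixed. Gaussian integration by parts in the remainder gives $\mathrm{Cov}(h_l,X)=\Gamma b_l'$, where

$$b_l'=g+\sum_i\{\mathrm{Cov}(h_l,Z_i)-\langle\Gamma\beta_i,g\rangle\}\beta_i.$$

Thus $\|b_l'\|\le C(1+\sum_{i<l}\|\hat b_i\|)=O_p(1)$.

Since $\Gamma$ has dense range, the first two claims of (9) for $i<l$ also give $\langle\hat b_i-b_i,\mu\rangle=o_p(1)$. Hence $h_l-h_l^0$ is $o_p(1)$ in $L_2(P)$. Least squares projection is a contraction, so $\|b_l'-b_l\|_\Gamma=o_p(1)$.

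Put $w_l=b_l'-\hat b_l$, so that $\mathrm{Cov}(\rho_l,X)=\Gamma w_l$. Then

$$(\widehat\Gamma+n^{-1/2}I)w_l=n^{-1/2}b_l'-\widehat{\mathrm{Cov}}(h_l-\langle b_l',X\rangle,X).$$

The right side has norm $O_p(n^{-1/2})$, since the corresponding population covariance is zero. It follows that $\|w_l\|=O_p(1)$ and $\langle\widehat\Gamma w_l,w_l\rangle=O_p(n^{-1/2})$. Together with $\|\widehat\Gamma-\Gamma\|=O_p(n^{-1/2})$, this proves (9).

By Proposition 2(b), every $\Delta(\rho_l)$ tends to zero in probability. The sample covariance matrix of the fitted indices tends to the nonsingular matrix $(\langle\Gamma b_i,b_j\rangle)$. Given $\gamma>0$, the scheme with these pairs and a sufficiently large $L$ therefore rejects with probability at least $1-\gamma$ for all large $n$. □

The lower bound needs two lemmas. The first stores the regression error in the fine structure of the index, an idea used for conditional independence in [19].

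**Lemma 1.** *Suppose $E_P\|X\|^4<M$ and $P$ has an $m$-stable subspace $S$ of dimension at most $k$ that satisfies* (4), *with $X_S$ nonatomic. Then $E_P\psi\le\sup_{Q\in\mathcal N_m(k,M,R)}E_Q\psi$ for every $n$ and every test $\psi$.*

**Proof.** Put $Z=X_S$, and represent the law of $(Z,Y)$ as that of $(Z,g(Z,e))$, with $e$ uniform on $[0,1]$ and independent of $Z$. Let $\nu(\cdot|z,y)$ be the law of $X$ given $(Z,Y)=(z,y)$. Partition $S$ into $N$ cells of probability $1/N$, and draw independent uniform variables $e_1,\ldots,e_N$. Define a random law $Q$ by drawing $Z$ from its law under $P$, setting $Y=g(Z,e_j)$ on cell $j$, and drawing $X$ from $\nu(\cdot|Z,Y)$.

By Fubini's theorem and stability, almost every such $Q$ has $X_S=Z$ and satisfies the conditions of order $m$. The subspace $S$ is a drs because $Y$ is a function of $Z$. Condition (4) is preserved because it depends only on the law of $Z$.

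Furthermore, $E_Q\|X\|^4\to E_P\|X\|^4$ in probability as $N\to\infty$. To see this, truncate $\int\|x\|^4\nu(dx|z,g(z,e))$ at a level $u$. The contribution of the truncated part has variance at most $u^2/N$. That of the remainder has an expectation that does not depend on $N$ and tends to zero as $u\to\infty$.

Finally, the $n$ sampled values of $Z$ lie in distinct cells with probability at least $1-n^2/N$. Given such values, their errors are independent and uniform. So the mixture of the laws $Q^n$ is within total variation distance $n^2/N$ of $P^n$. Let $N\to\infty$. □

**Lemma 2.** *For $D\ge2n$ and $v\in\mathbb R^n$, the standard Wishart matrices satisfy*

$$\mathrm{TV}(\Omega_D,\Omega_{D+1})\le C\sqrt{n/D},\qquad \mathrm{TV}(\Omega_D+vv^T,\Omega_D)\le C|v|^2/\sqrt D.$$

**Proof.** By Bartlett's decomposition [17], $\Omega_D=TT^T$, where $T$ is lower triangular with independent entries, standard normal below the diagonal, and $T_{ii}^2\sim\chi^2_{D-i+1}$. The squared Hellinger distance between $\chi_d^2$ and $\chi_{d+1}^2$ is $O(1/d)$. Summing over the diagonal gives the first bound.

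For the second, rotate $v$ onto the last coordinate axis. Adding $vv^T$ then only increases $T_{nn}^2$ by $|v|^2$. The density of $T_{nn}^2$ is unimodal with maximum $O(D^{-1/2})$, which gives the bound. □

**Proof of Theorem 3(b).** Let $S_0$, $\beta_i$ and $Z=(Z_1,\ldots,Z_K)^T$ be as in the proof of power above. A latent index for $X$ is also one for $Z$. Normalizing it for $Z$, we obtain $\zeta\in\mathbb R^p$, $p\le k$, with nonsingular covariance and

$$E[Z|Y,\zeta]=A\zeta,\qquad A^TA=I_p,$$

and with $\mathrm{Var}(Z|Y,\zeta)$ nonrandom when $m=2$. We have $p\ge1$, since otherwise independence of the Gaussian remainder would give $\ell_m=0$.

Choose integers $D=D_n$ with $D/n\to\infty$ and $D^a\sqrt n=o(R_n^2)$. Put $\tau=n^{-1/4}$ and $\delta=n^{-2}$. In the span of $\phi_1,\ldots,\phi_{D+K}$, choose $\Gamma$-orthonormal vectors $b_1,\ldots,b_D$ that are $\Gamma$-orthogonal to $S_0$. Under $P$,

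$$X=\mu+\sum_{i\le K}Z_i\Gamma\beta_i+\sum_{j\le D}G_j\Gamma b_j+X^\circ,\tag{10}$$

where $G\sim N(0,I_D)$, $X^\circ$ and $(Y,Z)$ are independent, and $\langle\beta_i,X^\circ\rangle=\langle b_j,X^\circ\rangle=0$. We take $(Y,Z,\zeta)$ independent of $(G,X^\circ)$.

*Step 1: a continuous index.* Independently of all else, draw $u$ uniformly from $[-1,1]^p$. Given $u$, let the coordinates of $\eta\in\{-1,0,1\}^p$ be independent, with

$$\Pr(\eta_i=\pm1|u)=(\delta+\delta^2u_i^2\pm\delta u_i)/2.$$

Then $E[\eta|u]=\delta u$, $\mathrm{Var}(\eta|u)=\delta I_p$ and $\Pr(\eta\ne0)\le2p\delta$. Put $\zeta'=\zeta+\delta u$ and $Z'=Z+A\eta$. The vector $\zeta'$ has a density. Given $(Y,\zeta,u)$, and hence given $(Y,\zeta')$, the residual $Z'-A\zeta'$ has mean zero and, when $m=2$, nonrandom covariance.

*Step 2: hiding the residual.* Put $V=A^T(Z'-A\zeta')$. For a $D\times p$ matrix $O$ with orthonormal columns, let

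$$G'=(I-OO^T)G+\tau OV.$$

Define $X'$ by (10) with $(Z',G')$ in place of $(Z,G)$, and let $P_O$ be the law of $(X',Y)$. Step 1 shows that $\zeta'$ is a latent index of order $m$ for $P_O$. It is now a linear function of the predictor. Indeed $\zeta'=A^TZ'-\tau^{-1}O^TG'$, so for $t\in\mathbb R^p$,

$$t^T\zeta'=\langle\beta(t),X'-\mu\rangle,\qquad \beta(t)=\sum_i(At)_i\beta_i-\tau^{-1}\sum_j(Ot)_jb_j.$$

Thus $\{\beta(t):t\in\mathbb R^p\}$ is $m$-stable for $P_O$. Moreover $\mathrm{Var}(t^T\zeta')\ge|t|^2/C$ and

$$\|\beta(t)\|\le\big(C+\tau^{-1}\lambda_{D+K}^{-1/2}\big)|t|=o(R_n)|t|.$$

Hence (4) holds for all $O$ when $n$ is large.

Let $O$ be uniformly distributed, and define $J:\mathbb R^D\to\mathcal H$ by $Jv=\sum v_j\Gamma b_j$. By (10), $\|J\|_{HS}^2\le\operatorname{tr}\Gamma$, so $E\|JO\|_{HS}^2\le p\operatorname{tr}(\Gamma)/D$. Also

$$X'-X=\sum_i(A\eta)_i\Gamma\beta_i+JO(\tau V-O^TG).$$

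The fourth moment of $\tau V-O^TG$ is bounded uniformly in $O$ and $n$. Therefore $E_{P_O}\|X\|^4<M$ for a set of $O$ with probability tending to one. Lemma 1 gives

$$E[E_{P_O}\psi_n]\le\alpha+o(1).\tag{11}$$

*Step 3: comparison of the samples.* Generate $n$ observations with one common random $O$. With probability at least $1-2p/n$, we have $Z'=Z$ for all of them. Condition on all variables except $O$ and the Gaussian vectors $G$. Let $\mathbf G,\mathbf G',\mathbf V$ be the matrices whose rows are the $n$ values of $G,G',V$.

The laws of $\mathbf G$ and of $\mathbf G'=\mathbf G(I-OO^T)+\tau\mathbf VO^T$ are invariant under right multiplication by orthogonal matrices. Their total variation distance is therefore that of $\mathbf G\mathbf G^T$ and $\mathbf G'\mathbf G'^T$. These have the laws of $\Omega_D$ and $\Omega_{D-p}+\tau^2\mathbf V\mathbf V^T$. Applying each bound of Lemma 2 $p$ times, we see that the distance is at most

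$$C\sqrt{n/D}+C\tau^2\|\mathbf V\|_{HS}^2/\sqrt D.$$

Since $E\|\mathbf V\|_{HS}^2\le Cn$, its expectation is $O(\sqrt{n/D})=o(1)$. Thus the mixture of the laws $P_O^n$ is within $o(1)$ of $P^n$ in total variation, and (11) completes the proof. □
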